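\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathcal K}
\newcommand{\DD}{\Delta_{\mathcal D}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Minimax prediction of processes with periodically correlated increments observed with noise: solution by quadratures under power constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimax linear prediction of a finite-horizon functional of a continuous time process with periodically correlated increments, observed with periodically correlated noise. Only bounds on the powers of the increments and of the noise are known. Apart from two degenerate cases, in which the minimax error is elementary, we show that the problem is integrable. Its optimality conditions have two first integrals, which are trigonometric polynomials. Unless both vanish, in which case the predictor is algebraic, their clipped ratio is the share of the signal in the least favourable spectrum, and the problem reduces to a scalar factorization on a hyperelliptic curve. This gives the minimax predictor and the least favourable spectra by quadratures, with finitely many implicitly determined constants. For one-period prediction with second increments we determine the constants and obtain the exact minimax error for every signal-to-noise ratio. No minimality condition is assumed.
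\end{abstract}

\section*{Introduction}

Let $\xi(t)$, $t\in\mathbb R$, be a process whose increments of order $d$ and step $\tau T$ are periodically correlated with period $T$. This model combines the stationary increments of Pinsker and Yaglom \cite{PY} with the periodic correlation of Gladyshev \cite{Gl}. We estimate
\[
A_{NT}\xi=\int_0^{(N+1)T}a(t)\xi(t)\,dt
\]
from the values $\xi(t)+\eta(t)$, $t<0$, where $\eta$ is a periodically correlated noise. Nothing is known about the two spectra except bounds on their total masses.

Prediction under a power constraint was formulated as a game by Grenander \cite{Gr}. Without noise his game has an explicit solution: the value is the largest eigenvalue of a compact operator, and the eigenvector generates the least favourable moving average. The later theory of minimax-robust estimation is surveyed in \cite{KP,M15}. Minimax extrapolation in white noise was studied by Moklyachuk \cite{M91}; see also Golubev and Pinsker \cite{GP}. Korobochkin and Kurkin \cite{KK} imposed moment constraints on both signal and noise in the interpolation problem.

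Luz and Moklyachuk \cite{LM} posed the noisy prediction problem for the present class of processes. They reduced it to infinite dimensional stationary sequences and derived Lagrange relations for the least favourable densities. These are functional equations in which the unknown densities enter through the inverse of an infinite block Toeplitz matrix, and they are not solved there. Their derivation also uses a minimality condition, namely integrability of the trace of an inverse spectral density. In infinite dimension this condition cannot hold, because the inverse of a positive trace class operator has infinite trace. Our aim is to find the counterpart of Grenander's explicit solution when the noise spectrum is unknown as well.

Analytically, one has to minimize $p\|k\|_\infty^2+q\|h\|_\infty^2$ over pairs of analytic vector functions tied by a linear relation. In control theory such problems are called two-disc or multidisk problems. Their duality theory and optimality conditions were developed by Owen and Zames \cite{OZ}, Helton and Vityaev \cite{HV}, and Dym, Helton and Merino \cite{DHM}, and they are usually solved numerically \cite{DHM,AN}. The closest exact results known to us are the following two. Megretski \cite{Me} solved by conformal mapping a scalar problem in which the intersection of the two discs does not depend on the frequency. Malik, Kargin, Hajar and Hassibi \cite{MKHH} found a finite dimensional parametrization for a problem with a quadratic criterion and one sup-norm constraint. Our problem has two sup-norms, the discs are balls which move with the frequency, and the sets on which each constraint is active are unknown.

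The main new facts are two polynomial first integrals of the optimality conditions (Theorem \ref{t:int}) and an identity which turns these conditions into a scalar factorization on a hyperelliptic curve (Lemma \ref{l:fact}). They lead to the solution by quadratures (Theorem \ref{t:quad}). Three classical ideas are used. The product of an extremal function and its dual kernel is rational in the one-disc problems of Macintyre and Rogosinski \cite{MR}. Factorization in a commutative algebra generated by a square root is due to Chebotarev and Khrapkov; see \cite{Kh}. Logarithmic differentiation followed by reflection is the method of Schwarz and Christoffel. The duality argument behind Theorem \ref{t:saddle} is also of a standard kind.

Section \ref{s1} describes the processes and the estimates, and Section \ref{s2} the saddle point. Section \ref{s3} gives the band structure of the least favourable spectra. Section \ref{s4} contains the solution by quadratures and a converse. In Section \ref{s5} all constants are determined for $N=0$, $d=2$. The longer proofs are collected in the Appendix. Standard facts on Hardy spaces can be found in \cite{Ga}.

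\section{Processes with periodically correlated increments and their linear estimates}\label{s1}

Fix $T>0$ and integers $d\ge0$, $\tau\ge1$, $N\ge0$. Put
\[
\xi^{(d)}(t)=\sum_{l=0}^d(-1)^l\binom dl\xi(t-l\tau T),\qquad w(z)=(1-z^\tau)^d .
\]
We assume that $\xi^{(d)}$ and $\eta$ are uncorrelated measurable processes with zero means, that their covariances are invariant under a shift of both arguments by $T$, and that their variances are integrable over a period.

Let $\K=L_2[0,T)$, with norm $|x|$. Write $x^\top y=\int_0^Txy\,du$ and $x^*y=\int_0^T\bar xy\,du$. The functions $\xi^{(d)}_j(u)=\xi^{(d)}(u+jT)$ and $\eta_j(u)=\eta(u+jT)$ form stationary $\K$-valued sequences. Their spectral measures $F$ and $G$ are measures on the unit circle $\T$ whose values are positive trace class operators. We normalize them so that, for every trigonometric polynomial $x(z)=\sum x_jz^j$ with coefficients in $\K$,
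\[
\mathsf E\Big|\sum x_j^\top\xi^{(d)}_{-j}\Big|^2=\int x^*dF\,x,\qquad
\mathsf E\Big|\sum x_j^\top\eta_{-j}\Big|^2=\int x^*dG\,x .
\]
Normalized Lebesgue measure on $\T$ is denoted by $m$.

Let $a\in L_2[0,(N+1)T)$ and $a_j(u)=a(u+jT)$, with $a_N\neq0$. Put
\[
A(z)=\sum_{j=0}^Na_jz^{-j},\qquad \K_0=\operatorname{span}\{a_0,\dots,a_N\}.
\]
Trigonometric polynomials such as $A^*$, $\bar w$ and $|A|^2$ are continued off $\T$ as Laurent polynomials.

\begin{definition}
A spectral characteristic is a pair $(k,h)$ such that
\[
k\in z^{-N}H^\infty(\K),\qquad h\in zH^\infty(\K),\qquad wk+h=A .
\]
The set of these pairs is $\mathcal H$. The pairs of trigonometric polynomials in $\mathcal H$ form the set $\mathcal H_0$.
\end{definition}

Let $k_-$ be the sum of the terms with non-positive powers in the Laurent series of $A/w$ at $0$. Then $k$ ranges over $k_-+zH^\infty(\K)$. With $\zeta=\xi+\eta$ and $k=\sum k_jz^j$, the corresponding estimate is
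\[
\widehat A_{NT}\xi=A_{NT}\zeta-\sum_{j\ge-N}k_j^\top\zeta^{(d)}_{-j}.
\]
The sum is understood as a spectral integral, which is defined if $F,G$ have densities or if $(k,h)\in\mathcal H_0$. The estimate depends only on $\zeta(t)$, $t<0$, because $A-wk_-$ is a polynomial vanishing at $0$. These are the estimates considered in \cite{LM}. The error is $\sum k_j^\top\xi^{(d)}_{-j}-\sum h_j^\top\eta_{-j}$, and its variance is
\[
\Delta(k,h;F,G)=\int k^*dF\,k+\int h^*dG\,h .
\]
For known spectra the optimal error is $\Delta(F,G)=\inf_{\mathcal H_0}\Delta(k,h;F,G)$.

\section{Minimax (robust) prediction under power constraints}\label{s2}

For $p,q>0$ let $\mathcal D$ be the class of pairs $(F,G)$ such that
\[
\Tr F(\T)=\int_0^T\mathsf E|\xi^{(d)}(t)|^2dt\le p,\qquad
\Tr G(\T)=\int_0^T\mathsf E|\eta(t)|^2dt\le q .
\]
It corresponds to the class $\mathcal D_0^2\times\mathcal D_{1\delta}^2$ of \cite{LM} with zero nominal noise density. By concentrating rank one densities where $|k|$ and $|h|$ are nearly maximal, we see that the supremum of $\Delta(k,h;F,G)$ over the densities in $\mathcal D$ is $p\|k\|^2_\infty+q\|h\|^2_\infty$. In particular, unbounded characteristics would have an infinite guaranteed error.

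\begin{definition}
A spectral characteristic is minimax if it attains
\[
\DD=\inf_{(k,h)\in\mathcal H}\big(p\|k\|_\infty^2+q\|h\|_\infty^2\big).
\]
A pair $(F,G)\in\mathcal D$ is least favourable if it maximizes $\Delta(F,G)$ over $\mathcal D$.
\end{definition}

In two cases $\DD$ is elementary. First, if $|A|=c|w|$ on $\T$ with a constant $c$, then $A/w=k_-$. Since $\|k\|_\infty\ge\|k_-\|_2=c$ for every characteristic, $(k_-,0)$ is minimax and $\DD=pc^2$. Second, $\DD$ may equal the lower bound given by the triangle inequality,
\[
\Delta_0=\min\{p\alpha^2+q\beta^2:\ \alpha,\beta\ge0,\ \alpha|w|+\beta\ge|A|\text{ on }\T\}.
\]

\begin{definition}
The problem is non-degenerate if $|A|/|w|$ is not constant on $\T$ and $\DD>\Delta_0$.
\end{definition}

Since $\DD\ge p|a_N|^2$ and $\Delta_0\le q\|A\|_\infty^2$, the inequality $\DD>\Delta_0$ holds whenever $q/p<|a_N|^2/\|A\|_\infty^2$.

Given a characteristic $(k,h)$, numbers $\alpha,\beta$ and scalar functions $f,g\ge0$, we write
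\begin{gather*}
b=|A|^2,\qquad \omega=|w|^2,\qquad s_1=\alpha^2-|k|^2,\qquad s_2=\beta^2-|h|^2,\\
\rho=f+\omega g,\qquad \phi=fk^*-wgh^*,\qquad
\mathcal C=\{z\in\T:|A|=\alpha|w|+\beta\}.
\end{gather*}

\begin{theorem}\label{t:saddle}
Let the problem be non-degenerate.

(i) The minimax characteristic $(k,h)$ exists, is unique and takes values in $\K_0$. The numbers $\alpha=\|k\|_\infty$ and $\beta=\|h\|_\infty$ are positive, the set $\mathcal C$ is finite, and $A^*h$ is not a real-valued function on $\T$.

(ii) Least favourable pairs exist and satisfy $\Delta(F,G)=\DD$. Each of them has the form
\begin{equation}\label{FG}
dF=\frac{kk^*}{\alpha^2}f\,dm+\frac{AA^*}{b}d\mu_s,\qquad
dG=\frac{hh^*}{\beta^2}g\,dm+\frac{AA^*}{b}d\nu_s .
\end{equation}
Here $f,g\ge0$, the measure $\nu_s\ge0$ is carried by $\mathcal C$, $\alpha\,d\mu_s=\beta|w|\,d\nu_s$, and
\begin{gather}
fs_1=gs_2=0\ \text{ a.e.},\qquad \phi\in H^1,\label{opt}\\
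\int f\,dm+\mu_s(\T)=p,\qquad \int g\,dm+\nu_s(\T)=q .\label{mass}
\end{gather}
Moreover, $\phi\not\equiv0$ and $\rho>0$ a.e.

(iii) Conversely, let $(k,h)\in\mathcal H$ and $\alpha,\beta>0$ satisfy $s_1,s_2\ge0$ a.e. If $f,g,\mu_s,\nu_s$ have the properties listed in (ii), then $(k,h)$ is minimax and \eqref{FG} is least favourable.
\end{theorem}

The proof is given in the Appendix. If $\mathcal C$ is empty, the least favourable spectra have densities. In general they may also contain finitely many lines.

\section{Least favourable spectral densities}\label{s3}

In this section and in Lemma \ref{l:fact} and Theorem \ref{t:quad}, the problem is non-degenerate and $k,h,\alpha,\beta,f,g$ are as in Theorem \ref{t:saddle}(i),(ii). The function $\rho$ is the trace of the spectral density of the observed increments. Thus
\[
\chi=f/\rho\in[0,1]
\]
is the share of the signal at a given frequency. We also use the Gram determinant
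\[
\Gamma=|h|^2|k|^2-|h^*k|^2=b|k|^2-|A^*k|^2 .
\]

\begin{theorem}\label{t:int}
In a non-degenerate problem the functions
\begin{equation}\label{RS}
R=\rho\,\Gamma,\qquad S=f(\Gamma+\alpha^2s_2)-\beta^2\omega gs_1
\end{equation}
are real trigonometric polynomials. Their degrees are at most $N-1$ and $\max(N,\tau d-1)$ respectively, and $R\equiv0$ if $N=0$. Unless $R\equiv S\equiv0$, we have almost everywhere
\begin{equation}\label{clip}
\chi=\begin{cases}
0,& S\le0\qquad\text{(noise bands)},\\
S/R,& 0<S<R\qquad\text{(mixed bands)},\\
1,& S\ge R\qquad\text{(signal bands)}.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Put $\gamma=h^*k$. Then
\begin{align*}
A^*h&=\bar w\bar\gamma+|h|^2,& \phi h&=f\bar\gamma-wg|h|^2,\\
A^*k&=\bar w|k|^2+\gamma,& \phi k&=f|k|^2-wg\gamma .
\end{align*}
Multiplying out and using $fs_1=gs_2=0$, we obtain
\[
R=(A^*h)(\phi k)-(A^*k)(\phi h),\qquad
S=\beta^2\,\phi k-(A^*k-\alpha^2\bar w)\,\phi h .
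\]
Since $A^*$ is an analytic polynomial, $R\in z^{1-N}H^1$ and $S\in z^{-\max(N,\tau d-1)}H^1$. Both functions are real by \eqref{RS}. The Fourier coefficients of a real function in $z^{-j}H^1$ vanish outside $[-j,j]$, which proves the first assertion.

If $\chi=0$, then $f=0$ and $S\le0$. If $\chi=1$, then $g=0$ and $S\ge R$. If $0<\chi<1$, then $s_1=s_2=0$ and $S=\chi R$. As $R\ge0$, these implications give \eqref{clip} wherever $(R,S)\ne(0,0)$.
\end{proof}

We call the zeros on $\T$ of $S$ and of $R-S$ the \emph{band edges}, ignoring a polynomial that vanishes identically. There are at most $4n$ of them, where
\[
n=\max(N,\tau d).
\]

\begin{corollary}\label{c:one}
If $N=0$ and $d\ge2$, then the problem is non-degenerate for all $p,q>0$ and $\mathcal C=\emptyset$. The least favourable signal and noise occupy the complementary sets $\{S>0\}$ and $\{S<0\}$.
\end{corollary}

\begin{proof}
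Normalize $|a_0|=1$ and identify $\K_0$ with $\mathbb C$, so that $A=1$. Every scalar characteristic satisfies $h=1+O(|1-z|^2)$. If $\|h\|_\infty\le1$, this contradicts Schwarz's lemma $|h(z)|\le|z|$. Hence $\DD>q\ge\Delta_0$, $\beta>1$ and $\mathcal C=\emptyset$. Near $z=1$ we have $s_2>0$, so $g=0$, $f>0$ and $S>0$ a.e. there. Now apply \eqref{clip} with $R\equiv0$.
\end{proof}

Without noise, the minimax predictor of a finite-horizon functional is rational. With noise this is exceptional.

\begin{corollary}
Let the problem be non-degenerate, with $f\not\equiv0$ and $g\not\equiv0$. If $h$ is rational, or if $fg>0$ a.e., then
\[
\binom{2d}{d}\alpha^2=\beta^2+\int_0^{(N+1)T}|a(t)|^2dt .
\]
As $p$ and $q$ vary, at most one optimal pair $(\alpha,\beta)$ satisfies this equation.
\end{corollary}

\begin{proof}
In both cases $s_1=s_2=0$ a.e. Integrate $\omega|k|^2=b+|h|^2-2\re A^*h$, noting that $\int A^*h\,dm=0$. Of two different solutions of the equation, one is larger in both coordinates and cannot be optimal for any $p,q$.
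\end{proof}

Mixed bands require $\Gamma\not\equiv0$, so they have no scalar analogue. They occur already for a horizon of two periods.

\begin{example}
Let $d=0$, $N=1$, and let $a_0,a_1$ be linearly independent and not orthogonal. By the vector Nehari theorem \cite{Pa}, $\min_{\mathcal H}\|k\|_\infty$ is the norm of the map $(c_0,c_1)\mapsto c_0A+c_1a_1$ from $\mathbb C^2$ to $L_2(m;\K)$. For a maximizing vector, every minimizer satisfies $(c_0+c_1z)k=c_0A+c_1a_1$, and $c_0c_1\neq0$ because $a_0^*a_1\ne0$. So the minimizer $(k^\infty,h^\infty)$ is unique, and $h^\infty=c_1za_0/(c_0+c_1z)$ is nowhere parallel to $A$ on $\T$. Hence $\|A\|_\infty<\|k^\infty\|_\infty+\|h^\infty\|_\infty$.

As $q/p\to0$, the minimax $h$ tends to $h^\infty$ locally uniformly in the disc, by Montel's theorem and uniqueness. Thus for small $q/p$ we have $\mathcal C=\emptyset$ and $\Gamma\not\equiv0$. Then $R$ is a positive constant and $\chi$ is a clipped sinusoid. By \eqref{mass}, $\chi$ is not identically $0$ or $1$, so a mixed band exists.
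\end{example}

\section{Prediction based on factorization on a hyperelliptic curve}\label{s4}

Introduce the real trigonometric polynomials
\begin{align*}
\delta&=\beta^2-\alpha^2\omega,& D&=(b+\delta)^2-4\beta^2b,\\
V&=(2S-R)b-\delta R,& M&=V^2-R^2D,
\end{align*}
and the functions
\[
W=b+\delta-2\chi b,\qquad U=b+\delta-2A^*h .
\]
When \eqref{clip} applies, all of these except $U$ are explicit in terms of $\alpha,\beta,R,S$. Direct expansion gives
\begin{equation}\label{WD}
V+RW=2b(S-\chi R),\qquad
W^2-D=4b\big[\chi\alpha^2\omega+(1-\chi)\beta^2-\chi(1-\chi)b\big].
\end{equation}
In particular, $W^2-D$ equals $4\beta^2b$ on noise bands and $4\alpha^2b\omega$ on signal bands. On mixed bands $W=-V/R$ and $W^2-D=M/R^2$.

\begin{lemma}\label{l:fact}
In a non-degenerate problem, almost everywhere on $\T$,
\begin{equation}\label{fact}
4\omega\,(V-Ry)=\rho\,(W+y)(U-y)(\bar U-y),\qquad y^2=D .
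\end{equation}
This is understood coefficientwise in $y$. That is, with $x=\re U$,
\begin{equation}\label{ab}
4\omega R=\rho\,(2xW-|U|^2-D),\qquad
4\omega V=\rho\,\big(W(|U|^2+D)-2xD\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $U-W=-2A^*(h-\chi A)$. Since $wk+h=A$,
\begin{align*}
b\,|h-\chi A|^2&=|A^*(h-\chi A)|^2+\omega\Gamma,\\
|h-\chi A|^2&=\chi\omega|k|^2+(1-\chi)|h|^2-\chi(1-\chi)b .
\end{align*}
Together with \eqref{WD}, this yields identities which do not use optimality:
\begin{equation}\label{point}
\begin{gathered}
x=s_2-\omega s_1,\\
2xW-|U|^2-D=W^2-D-|U-W|^2=4\omega\Gamma+4b\big[\chi\omega s_1+(1-\chi)s_2\big].
\end{gathered}
\end{equation}
The last bracket vanishes by \eqref{opt}, which proves the first equation of \eqref{ab}. Given the first equation, the second is equivalent to
\begin{equation}\label{b2}
4\omega b\,(S-\chi R)=\rho\,x\,(W^2-D).
\end{equation}
For $0<\chi<1$ both sides vanish. For $\chi=0$ equation \eqref{b2} reads $S=-\beta^2\omega gs_1$, and for $\chi=1$ it reads $S-R=\alpha^2fs_2$. Both follow from \eqref{RS}.
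\end{proof}

Identity \eqref{fact} is a spectral factorization of the piecewise rational function $4\omega(V-Ry)/(W+y)$ on the curve $y^2=D(z)$. It is scalar whatever the dimension of $\K_0$. To solve it, put $\partial=iz\,d/dz$ and
\[
\mathcal L[u]=\frac{u\,\partial D-2D\,\partial u}{u^2-D}\quad\text{if }D\not\equiv0,\qquad
\mathcal L[u]=\frac1u\quad\text{if }D\equiv0 .
\]
If $M\not\equiv0$, define
\[
\Pi=\omega bM,\qquad \ell=\tfrac12\big(\mathcal L[W]+\mathcal L[V/R]\big),\qquad
I(z)=\int_\T\frac{z'+z}{z'-z}\,\Pi(z')\ell(z')\,dm(z').
\]
Derivatives are taken between the band edges, and $\mathcal L[V/R]=0$ if $R\equiv0$. By \eqref{WD}, $\Pi\ell$ is a trigonometric polynomial on each band and vanishes on mixed bands. Hence $I$ is elementary: it is a combination, with Laurent polynomial coefficients, of $1$ and the functions $\log(1-z/z_j)$, where $z_j$ are the band edges. Let $\mathcal E$ consist of the band edges and the zeros of $\Pi$ on $\T$. It has at most $16n$ points.

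\begin{theorem}\label{t:quad}
Let the problem be non-degenerate. If $R\equiv S\equiv0$, the minimax characteristic is algebraic: $h=(b+\delta-\sqrt D)A/(2b)$ for a branch of $\sqrt D$. Otherwise $M\not\equiv0$ and the following statements hold.

(i) The functions $U$ and $\rho$ are analytic on $\T\setminus\mathcal E$, and $U^2\ne D$ there.

(ii) There is a rational function $\Lambda$, real on $\T$, such that in the disc
\begin{equation}\label{U}
U=\sqrt D\,\coth\frac\Omega2,\qquad
\Omega(z)=\Omega_0+\int^z\frac{I+i\Lambda}{\Pi\sqrt D}\,\frac{dz}{iz},
\end{equation}
with a constant $\Omega_0$. The only possible poles of $\Lambda$ are $0$ and $\infty$, of order at most $8n$, and the points of $\mathcal E$, of order at most $2$. If $D\equiv0$, formula \eqref{U} is replaced by $U=\Pi/(I+i\Lambda)$.

(iii) With $Q=|U^2-D|^{-1}$, the functions $f,g$ in \eqref{FG} are
\[
\begin{array}{l|c|c}
 & f & g\\ \hline
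\text{noise bands} & 0 & 2\beta^{-1}\sqrt{M/b}\;Q\\[2pt]
\text{mixed bands} & 4\omega S\,Q & 4(R-S)\,Q\\[2pt]
\text{signal bands} & 2\alpha^{-1}|w|\sqrt{M/b}\;Q & 0
\end{array}
\]

(iv) There is an outer function $\theta$ with $|\theta|^2=\rho$, and the minimax characteristic is
\begin{equation}\label{h}
h=\frac{b+\delta-U}{2b}\,A-\frac{w}{b\,\theta}\,P,\qquad k=\frac{A-h}{w}.
\end{equation}
Here $P$ is a $\K_0$-valued trigonometric polynomial of degree at most $2N$, with $A^*P=0$ and $|P|^2=bR$.
\end{theorem}

The proof is given in the Appendix. The formulas contain finitely many constants: $\alpha$, $\beta$, $\Omega_0$, the coefficients of $R,S,\Lambda,P$, and the masses of the lines. They play the part of the accessory parameters in the Schwarz--Christoffel formula. The next theorem characterizes the correct choice. Its point is that the inequalities $|k|\le\alpha$ and $|h|\le\beta$ hold automatically.

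\begin{theorem}\label{t:conv}
Let the problem be non-degenerate. Take any $\alpha,\beta>0$ and real trigonometric polynomials $R\ge0$ and $S$ with $M\not\equiv0$, and define $\chi$ by \eqref{clip}. Suppose that $U$ and $\rho=|\theta|^2>0$ satisfy \eqref{fact}, and that $A^*P=0$ and $|P|^2=bR$. Define $h,k$ by \eqref{h}, and put $f=\chi\rho$, $g=(1-\chi)\rho/\omega$. Then almost everywhere $s_1,s_2\ge0$, $fs_1=gs_2=0$, and
\begin{equation}\label{phi}
\phi=\frac1b\Big(\frac{2w(V-RU)}{U^2-D}\,A^*+\theta P^*\Big).
\end{equation}
If $h\in zH^\infty$, $\phi\in H^1$, and \eqref{mass} holds for some measure $\nu_s\ge0$ on $\mathcal C$ with $\alpha\,d\mu_s=\beta|w|\,d\nu_s$, then $(k,h)$ is minimax and \eqref{FG} is least favourable.
\end{theorem}

The proof is given in the Appendix. By Theorem \ref{t:saddle}, the three conditions in the last sentence are also necessary.

\section{One-period prediction for processes with second increments}\label{s5}

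Let $N=0$, $d=2$, $\tau=1$ and $\int_0^T|a|^2dt=1$. We identify $\K_0$ with $\mathbb C$, so that $A=1$. For $1<\beta<3$, $L>\beta+1$ and $\beta-1\le r_0\le\beta+1$, put
\[
Z(r)=\sqrt{r(r-L)\big(r^2-(\beta-1)^2\big)\big(r^2-(\beta+1)^2\big)},
\]
taking the branch with $Z\sim r^3$ in the upper half-plane. Let
\[
\vartheta(r)=\begin{cases}
\operatorname{arcosh}\dfrac{\beta^2+r^2-1}{2\beta r},&0<r\le\beta-1,\\[8pt]
\arccos\dfrac{\beta^2+r^2-1}{2\beta r},&\beta-1\le r\le\beta+1,
\end{cases}
\]
and
\[
\sigma(r)=\begin{cases}
\pi,& r<-\beta-1\ \text{ or }\ r_0<r<\beta+1,\\
-\vartheta(r),&0<r<r_0,\\
0,&\text{otherwise}.
\end{cases}
\]

\begin{theorem}\label{t:d2}
For each $\beta\in(1,3)$ the equations
\begin{equation}\label{per}
\int_{-\infty}^\infty\frac{\sigma(x)}{|Z(x)|}\,dx=\int_{-\infty}^\infty\frac{x\,\sigma(x)}{|Z(x)|}\,dx=0
\end{equation}
have exactly one solution $(r_0(\beta),L(\beta))$ in the above range. For $N=0$, $d=2$, $\tau=1$, $|a_0|=1$ and all $p,q>0$,
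\[
\DD=\min_{1<\beta<3}\Big(\frac{p\,L(\beta)^2}{16}+q\beta^2\Big).
\]
Take the minimizing $\beta$, and put $\alpha=L/4$, $r=\alpha(2-z-z^{-1})$ and $c=1+\beta^2-r^2$. The minimax characteristic satisfies $h(\bar z)=\overline{h(z)}$, and in the upper half of the disc
\begin{equation}\label{hB}
h=\beta\,\frac{v-B}{1-vB},\qquad
B=\exp\Big\{\frac{Z(r)}\pi\int_{-\infty}^\infty\frac{\sigma(x)\,dx}{|Z(x)|\,(x-r)}\Big\},
\end{equation}
where $v+v^{-1}=c/\beta$ and $|v|<1$. The least favourable pair is unique. It has no lines, and
\begin{equation}\label{fg2}
f=C\,\frac{r\,(r_0-r)_+}{\alpha^2\,|h^2-ch+\beta^2|},\qquad
g=C\,\frac{(r-r_0)_+}{\beta\,|h^2-ch+\beta^2|},
\end{equation}
where $C$ is fixed by $\int f\,dm=p$.
\end{theorem}

The proof is given in the Appendix. On the circle $z=e^{i\lambda}$ we have $r=L\sin^2(\lambda/2)$. So the least favourable signal occupies the frequencies $|\lambda|<2\arcsin\sqrt{r_0/L}$, and the noise occupies all the others.

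\begin{remark}
By Theorem \ref{t:saddle}(iii), replacing $z$ with $z^\tau$ gives the solution for any step $\tau$, with the same value $\DD$.
\end{remark}

\section*{Conclusions}

For finite-horizon functionals and power constraints, the non-degenerate prediction game with noise is solvable by quadratures. Unless the predictor is algebraic, two trigonometric polynomials divide the frequencies into signal, noise and mixed bands, and the predictor and the spectra are recovered from a factorization on the curve $y^2=D(z)$. In general the constants are characterized only implicitly, by Theorem \ref{t:conv}. For one-period prediction with second increments they are found from the two equations \eqref{per}. Functionals with an infinite horizon, and the classes of \cite{LM} that involve non-zero nominal densities, are not covered by these results.

\section*{Appendix}

\noindent\emph{\textbf{Proof of Theorem \ref{t:saddle}.}}

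\emph{Step 1: multipliers.} Orthogonal projection onto $\K_0$ preserves $\mathcal H$ and does not increase norms. By Montel's theorem there is therefore a minimax pair $(k,h)$ with values in $\K_0$. Let $\alpha,\beta$ be its norms. Then $\alpha\ge|a_N|>0$.

Write $[\,\cdot\,]_j$ for Fej\'er means, and put $k^{(j)}=k_-+[k-k_-]_j$ and $h^{(j)}=A-wk^{(j)}$. These pairs lie in $\mathcal H_0$ and converge to $(k,h)$ a.e. Since $w$ is continuous and $k$ is bounded, $w[k]_j-[wk]_j\to0$ uniformly. Hence $k^{(j)}-[k]_j$ and $h^{(j)}-[h]_j$ tend to zero uniformly, and
\begin{equation}\label{fej}
\|k^{(j)}\|_\infty\le\alpha+o(1),\qquad \|h^{(j)}\|_\infty\le\beta+o(1).
\end{equation}
Thus $\DD$ is also the infimum over $\mathcal H_0$, and $\Delta(F,G)\le\DD$ on $\mathcal D$.

The functional $\int|\tilde k|^2d\mu+\int|\tilde h|^2d\nu$ is convex in $(\tilde k,\tilde h)\in\mathcal H_0$. It is affine and continuous on the weakly compact convex set of pairs of positive measures with masses at most $p$ and $q$. By the minimax theorem \cite{Fan}, some such pair satisfies
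\begin{equation}\label{mult}
\inf_{\mathcal H_0}\Big(\int|\tilde k|^2d\mu+\int|\tilde h|^2d\nu\Big)=\DD .
\end{equation}
In Steps 2--4, $(\mu,\nu)$ is any pair with this property, and $d\mu=f\,dm+d\mu_s$, $d\nu=g\,dm+d\nu_s$ are the Lebesgue decompositions.

\emph{Step 2: optimality conditions.} By \eqref{fej}, $(k^{(j)},h^{(j)})$ is a minimizing sequence in \eqref{mult}. It converges in $L_2(\mu;\K)\oplus L_2(\nu;\K)$ to the element $(k^\circ,h^\circ)$ of least norm in the closure of $\mathcal H_0$. We have $|k^\circ|\le\alpha$ and $|h^\circ|\le\beta$, while the squared norm is $p\alpha^2+q\beta^2$. So $|k^\circ|=\alpha$ $\mu$-a.e., $|h^\circ|=\beta$ $\nu$-a.e., $\mu(\T)=p$, and $\nu(\T)=q$ if $\beta>0$. Also $k^\circ=k$ a.e. on $\{f>0\}$ and $h^\circ=h$ a.e. on $\{g>0\}$.

The pair $(k^\circ,h^\circ)$ is orthogonal to $(z^je,-wz^je)$ for all $j\ge1$ and $e\in\K_0$. By the F. and M. Riesz theorem, the measure $k^{\circ*}d\mu-wh^{\circ*}d\nu$ has a density in $H^1$. This gives \eqref{opt} and
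\begin{equation}\label{sing}
k^\circ d\mu_s=\bar w\,h^\circ d\nu_s,\qquad \alpha\,d\mu_s=\beta|w|\,d\nu_s .
\end{equation}

\emph{Step 3: the set $\mathcal C$.} If $\beta=0$, then $\mu_s=0$ and $f\not\equiv0$. So $|A|=\alpha|w|$ on a set of positive measure, hence everywhere, which is excluded. Thus $\beta>0$.

Suppose that $A^*h$ is real a.e. It lies in $zH^\infty$, so it vanishes, and $\omega|k|^2=b+|h|^2$. Then $(A/w,0)\in\mathcal H$ has a guaranteed error of at most $p\alpha^2<\DD$, which is impossible.

The set $\mathcal C$ is semialgebraic, so it is finite or contains an arc. On such an arc equality holds in $|A|\le|w||k|+|h|\le\alpha|w|+\beta$. Hence $h=\beta A/|A|$ and $2A^*h=b+\beta^2-\alpha^2\omega$ there. By the boundary uniqueness theorem the last equality holds a.e. on $\T$, and $A^*h$ is real. This contradiction shows that $\mathcal C$ is finite.

Off the zeros of $w$ the measures $\mu_s,\nu_s$ are equivalent, and $wk^\circ+h^\circ=A$ a.e. with respect to them. At the zeros of $w$ we have $h^{(j)}=A$. So \eqref{sing} gives $A=(\alpha|w|+\beta)h^\circ/\beta$ $\nu_s$-a.e. Therefore $\nu_s$ is carried by $\mathcal C$, and
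\begin{equation}\label{atoms}
h^\circ=\beta\frac A{|A|}\quad\nu_s\text{-a.e.},\qquad
k^\circ=\alpha\frac{\bar wA}{|w||A|}\quad\mu_s\text{-a.e.}
\end{equation}

\emph{Step 4: uniqueness.} If $\phi\equiv0$, then \eqref{sing} holds for $\mu,\nu$ themselves, and the preceding argument shows that $\nu$ is carried by $\mathcal C$. Let $\alpha'|w|+\beta'\ge|A|$ on $\T$. Integrating against $\beta\,d\nu$, we get
\[
p\alpha\alpha'+q\beta\beta'\ge p\alpha^2+q\beta^2 .
\]
The Cauchy--Schwarz inequality then gives $\Delta_0\ge\DD$, which is excluded. Hence $\phi\ne0$ a.e., and so $\rho>0$ a.e.

Any other minimax pair leads in Step 2 to the same $(k^\circ,h^\circ)$. It agrees with $(k,h)$ a.e. on $\{f>0\}\cup\{g>0\}$, that is, a.e. on $\T$. This proves (i).

\emph{Step 5: least favourable pairs.} Under the hypotheses of (iii), define $k^\circ,h^\circ$ as $k,h$ with respect to $f\,dm$, $g\,dm$, and by \eqref{atoms} with respect to $\mu_s,\nu_s$. Let $(\tilde k,\tilde h)\in\mathcal H_0$. Since $\tilde k-k\in zH^\infty$,
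\[
\int\big(fk^*(\tilde k-k)+gh^*(\tilde h-h)\big)dm=\int\phi\,(\tilde k-k)\,dm=0 .
\]
Moreover,
\[
k^{\circ*}\tilde k\,d\mu_s+h^{\circ*}\tilde h\,d\nu_s=\beta|A|\,d\nu_s=\alpha^2d\mu_s+\beta^2d\nu_s .
\]
Apply the inequality $|s|^2/\alpha^2\ge2\re s-\alpha^2$ to $s=k^{\circ*}\tilde k$, and its analogue to $h^{\circ*}\tilde h$. For the pair \eqref{FG} this gives $\Delta(\tilde k,\tilde h;F,G)\ge p\alpha^2+q\beta^2$. Hence
\[
\DD\ge\Delta(F,G)\ge p\alpha^2+q\beta^2\ge p\|k\|_\infty^2+q\|h\|_\infty^2\ge\DD .
\]
This proves (iii) and, with Steps 1--4, the existence statement in (ii).

Finally, let $(F,G)$ be any least favourable pair. Its traces $\mu,\nu$ satisfy \eqref{mult}, so Steps 2--4 apply to them. Passing to the limit in $\Delta(k^{(j)},h^{(j)};F,G)\ge\DD$ gives $k^{\circ*}(dF/d\mu)k^\circ=\alpha^2$ $\mu$-a.e. As $dF/d\mu$ is positive with unit trace, it equals $k^\circ k^{\circ*}/\alpha^2$. The same argument applies to $G$, and \eqref{FG} follows. \qed

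\bigskip
\noindent\emph{\textbf{Proof of Theorem \ref{t:quad}.}}

\emph{Step 1: identities in the disc.} Put $\psi=\phi A\in z^{-N}H^1$. From the definition of $\phi$,
\begin{equation}\label{wphi}
\bar w\phi=-\rho\,(h-\chi A)^*,\qquad 2\bar w\psi=\rho\,(\bar U-W).
\end{equation}
Equations \eqref{ab} give $4\omega(V-RU)=\rho(\bar U-W)(U^2-D)$. Since $M=(V-RU)(V+RU)+R^2(U^2-D)$, we obtain
\begin{equation}\label{an}
\psi\,(U^2-D)=2w\,(V-RU),\qquad \Psi\,(U^2-D)=2wM,
\end{equation}
where $\Psi=\psi(V+RU)+2wR^2\in z^{-3n}H^1$. By boundary uniqueness, \eqref{an} holds also for $0<|z|<1$.

\emph{Step 2: the case $M\equiv0$.} By Theorem \ref{t:saddle}(i), $U$ is not real-valued, so $\psi\not\equiv0$ by \eqref{wphi}. If $R\equiv S\equiv0$, then \eqref{an} gives $U^2\equiv D$. Also $\Gamma=0$, so $h=(A^*h)A/b$. This is the asserted algebraic formula.

Conversely, let $M\equiv0$. If $R\equiv0$, then $M=4b^2S^2$ and $S\equiv0$. If $R\not\equiv0$, substitute the real root $y=V/R$ in \eqref{fact} to get $(W+y)|U-y|^2=0$ a.e. By \eqref{ab} and \eqref{point}, $W^2-D\ge4\omega R/\rho>0$ a.e. So $U=y$ is real, a contradiction. From now on $M\not\equiv0$.

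\emph{Step 3: regularity.} On an arc of $\T\setminus\mathcal E$ the function $W$ is rational and analytic, and $W^2\ne D$. Solving \eqref{ab}, we find
\[
\rho\,(|U|^2+D)=c_0:=\frac{4\omega(VW+RD)}{W^2-D},\qquad
\rho\,(U+\bar U)=c_1:=\frac{4\omega(V+RW)}{W^2-D}.
\]
Hence $\rho(U^2-D)=c_1U-c_0$, and by \eqref{an}
\[
\rho=\frac{(c_1U-c_0)\Psi}{2wM}.
\]
The right side belongs to $H^1$ locally near the arc and is real on it. By the reflection principle it continues analytically across the arc. The same applies to $\rho U-c_1/2$, which is purely imaginary on the arc. So $U$ is meromorphic across the arc, and analytic because it is bounded.

Multiplying the identities \eqref{fact} for $y$ and $-y$ gives
\begin{equation}\label{norm}
16\omega^2M=\rho^2\,(W^2-D)\,|U^2-D|^2 .
\end{equation}
This completes (i). Statement (iii) follows from \eqref{norm}, \eqref{WD} and \eqref{clip}.

\emph{Step 4: integration.} Let $D\not\equiv0$. Dividing the identities \eqref{fact} for $-y$ and $y$ eliminates $\rho$:
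\[
\frac{U+y}{U-y}\cdot\frac{\bar U+y}{\bar U-y}=\frac{W+y}{W-y}\cdot\frac{V+Ry}{V-Ry}.
\]
We have $\mathcal L[u]=y\,\partial\log\frac{u+y}{u-y}$, and on $\T$ the operator $\partial$ is differentiation with respect to $\arg z$. Therefore
\begin{equation}\label{re}
\re\mathcal L[U]=\ell\quad\text{on }\T\setminus\mathcal E .
\end{equation}
If $D\equiv0$, then \eqref{ab} gives $2\re(1/U)=1/W+R/V$, which is again \eqref{re}.

Put $X=\Pi\,\mathcal L[U]$. By \eqref{an},
\[
X=\tfrac12\,\bar w\,b\,\Psi\,(U\partial D-2D\,\partial U),
\]
where the last factor is replaced by $U$ if $D\equiv0$. So $X$ is holomorphic in $0<|z|<1$, with a pole of order at most $8n$ at $0$. Near $\T$ both $\Psi$ and $\partial U$ are $O((1-|z|)^{-1})$, whence $X=O((1-|z|)^{-2})$.

By \eqref{re}, the function $\Lambda=(X-I)/i$ is real on $\T\setminus\mathcal E$. It extends by reflection to $\mathbb C\setminus(\mathcal E\cup\{0\})$, and $|\Lambda|\le C\,|1-|z||^{-2}$ near $\T$. This bound forces each point of $\mathcal E$ to be at most a double pole. Indeed, map $\T$ to the real axis and the point to $0$ by a M\"obius transformation, with new variable $s$. For small real $s_0$, the function $((s-s_0)^2-s_0^2/4)^2\Lambda$ is $O(s_0^2)$ on the circle $|s-s_0|=|s_0|/2$, hence also inside it. So $\Lambda=O(|s|^{-2})$ in a double sector around the real axis. Outside that sector the same estimate is immediate.

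Thus $\Lambda$ is rational with the stated poles, and $\mathcal L[U]=(I+i\Lambda)/\Pi$. Integrating, with $\Omega=\log\frac{U+y}{U-y}$, gives (ii).

\emph{Step 5: the component orthogonal to $A$.} By \eqref{wphi}, $|w||\phi|\le C\rho$. So $\log\rho$ is integrable and the outer function $\theta\in H^2$ exists. Put
\[
P=\theta\,(b-AA^*)k\in z^{-2N}H^2 .
\]
Then $A^*P=0$ and $|P|^2=\rho b\Gamma=bR$. Since $(b-AA^*)h=-w(b-AA^*)k$, formula \eqref{h} holds and
\begin{equation}\label{Pst}
\phi\,(b-AA^*)=\rho\,k^*(b-AA^*)=\theta P^* .
\end{equation}
Hence $z^NP^*$ is a square integrable quotient of an $H^1$ function by an outer function. By Smirnov's theorem it lies in $H^2$. So $P$ contains only the powers $z^j$ with $-2N\le j\le N$. \qed

\bigskip
\noindent\emph{\textbf{Proof of Theorem \ref{t:conv}.}}

Formula \eqref{h} gives $U=b+\delta-2A^*h$ and $P=\theta(b-AA^*)k$. Hence $\rho\Gamma=R$. Comparing \eqref{point} with the first equation of \eqref{ab}, we get $\chi\omega s_1+(1-\chi)s_2=0$. Together with $x=s_2-\omega s_1$ this means that
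\[
s_2=\chi x,\qquad \omega s_1=-(1-\chi)x .
\]
The same two equations show that $W^2-D\ge0$, and $W^2\neq D$ off $\mathcal E$. By \eqref{b2}, $x$ has the sign of $S-\chi R$. So $x\le0$ on noise bands, $x=0$ on mixed bands and $x\ge0$ on signal bands. It follows that $s_1,s_2\ge0$ and $fs_1=gs_2=0$.

The identities \eqref{wphi}, \eqref{an}, \eqref{norm} and \eqref{Pst} on $\T$ were derived algebraically from \eqref{fact}, and they give \eqref{phi}. If $h\in zH^\infty$, then $k\in z^{-N}H^\infty$, because $k$ is bounded on $\T$ and $w$ is outer. The argument of Step 5 in the proof of Theorem \ref{t:saddle} now applies. \qed

\bigskip
\noindent\emph{\textbf{Proof of Theorem \ref{t:d2}.}}

Fix $p,q$ and a least favourable pair. Let $(k,h)$ be the minimax characteristic, with norms $\alpha,\beta$, and put $L=4\alpha$. The variable $r=\alpha(2-z-z^{-1})$ maps the disc onto the complement of $[0,L]$ in the sphere, and the upper half-disc onto the upper half-plane $\mathbb H$. We have
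\[
h=1+r\,\frac{zk}\alpha,\qquad D=c^2-4\beta^2=\big(r^2-(\beta-1)^2\big)\big(r^2-(\beta+1)^2\big).
\]
Put $\Sigma=(U^2-D)/4=h^2-ch+\beta^2$. Since $R\equiv0$, identity \eqref{an} becomes
\begin{equation}\label{sig}
\phi\,\Sigma=wS .
\end{equation}

\emph{Step 1: the bands.} By Corollary \ref{c:one} and its proof, $\beta>1$ and $f,g\not\equiv0$. We have $\alpha\ge k(0)=1$, with equality only for the pair $(1,2z-z^2)$, whose norms are $1$ and $3$. That pair is not minimax, since for it $s_2>0$ a.e. Hence $\beta<3$.

By uniqueness, $h(\bar z)=\overline{h(z)}$. By \eqref{RS}, the set $\{S>0\}$ coincides a.e. with $\{s_2>0\}$, so it is symmetric. It contains almost all points near $z=1$, and $S$ has degree at most one and changes sign. Thus $S=C(r_0-r)$ with $C>0$ and $0<r_0<L$. On $\T$ we therefore have, almost everywhere,
\[
|1-h|=r,\ |h|<\beta\quad(r<r_0),\qquad |1-h|<r,\ |h|=\beta\quad(r>r_0).
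\]
The triangle inequality gives $\beta-1\le r_0\le\beta+1$. Formulas \eqref{fg2} follow from \eqref{sig}. As $r_0$ is determined by $h$, the least favourable pair is unique.

By Theorem \ref{t:quad}(i), $h$ is analytic and $\Sigma\neq0$ on $\T$ wherever $r\ne0,r_0$. The function $k$ is also analytic at $z=1$. Indeed, near that point $f=\phi k/\alpha^2$ is real, so it continues analytically. Then $\phi+fk$ is real and $\phi-fk$ is imaginary, so both continue. Hence the bounded function $k$ continues too, and $k(1)=\pm\alpha$.

\emph{Step 2: signs on the real axis.} By \eqref{sig}, $\Sigma$ has no zeros off $[0,L]$, and $|\Sigma|\ge\mathrm{const}\,|r|$ near infinity. Since $\Sigma=r^2h+O(1)$ and $h=O(1/r)$, we get $h\sim-\kappa/r$ and $\Sigma\sim-\kappa r$ with real $\kappa\ne0$.

At $r=-\beta$ we have $D<0$ and $U$ is real, so $\Sigma>0$. Therefore $\Sigma>0$ on $(-\infty,0)$, $\kappa>0$, and $\Sigma<0$ on $[L,\infty)$. Near $r=0$,
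\[
\Sigma=(h-1)(h-\beta^2)+r^2h\sim(1-\beta^2)\,r\,k(1)/\alpha,
\]
so $k(1)=\alpha$. At $r=L$ we have $h=\pm\beta$, $|1-h|\le L$ and $\Sigma=h\,(L^2-(1-h)^2)<0$. Hence $h(L)=-\beta$ and $L>\beta+1$.

\emph{Step 3: the function $B$.} For $r\in\mathbb H$ we have $c\notin[-2\beta,2\beta]$, so $v$ is holomorphic there. Its boundary values lie in $(0,1)$ for $|r|<\beta-1$ and in $(-1,0)$ for $|r|>\beta+1$. In between, $|v|=1$ and $\im v$ has the sign of $r$. Put $u=h/\beta$ and
\[
B=\frac{v-u}{1-uv}.
\]
Then $u=(v-B)/(1-vB)$ and $v\Sigma=\beta^2(v-u)(1-uv)$. So $B$ is holomorphic and zero-free in $\mathbb H$, and it is continuous and non-zero on $\mathbb R\setminus\{0,r_0\}$. It is asymptotic to a negative multiple of $r$ at $0$, and to $\kappa/(\beta r)$ at infinity.

Near $r_0$, identity \eqref{sig} and the bounds $|u|,|v|\le1$ give
\begin{equation}\label{Bb}
|B|^{\pm1}\le\frac{4\beta^2}{|v\Sigma|}\le\mathrm{const}\,\frac{|\phi|}{|r-r_0|}.
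\end{equation}
Thus $|B|^{\pm1/4}$ have harmonic majorants near $r_0$. By the M. Riesz theorem, $\log B$ belongs locally to every $H^s$, $s<\infty$.

\emph{Step 4: boundary values.} Choose $\Theta=\arg B$ so that $\Theta=-\arg r+o(1)$ at infinity.

(a) Since $B$ is real there, $\Theta=0$ on $[L,\infty)$ and $\Theta=-\pi$ on $(-\infty,-\beta-1]$. On $(-\beta-1,1-\beta)$ the value $u\in(-1,1)$ is real, so $B$, like $v$, passes along the lower unit semicircle from $-1$ to $1$. Hence $\Theta=0$ on $[1-\beta,0)$, and $\Theta(0+)=-\pi$.

(b) On $(0,r_0)$ we have $(1-\beta u)(1-\beta\bar u)=r^2=(\beta-v)(\beta-v^{-1})$. For $r\neq\beta-1$ this is equivalent to
\begin{equation}\label{BB}
B\cdot\frac{v-\bar u}{1-\bar uv}=\frac{\beta-v^{-1}}{\beta-v}.
\end{equation}
On $(0,\beta-1)$ the second factor on the left is $\bar B$, so $|B|=r/(\beta-v)=e^{-\vartheta}$. On $(\beta-1,r_0)$ that factor is $1/\bar B$, so $B/\bar B=e^{2i\vartheta}$. Here $\im B\ge0$, because for $|v|=1$ and $\im v>0$ the map $u\mapsto B$ takes the disc to $\mathbb H$. Thus $\Theta=\vartheta+2\pi n_1$ on $(\beta-1,r_0)$, with an integer $n_1$.

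(c) On $(\beta+1,L)$ we have $|u|=1$ and $v$ is real, so $|B|=1$. On $(r_0,\beta+1)$ the point $u$ lies on the arc from $\bar v$ to $v$ through $1$, so $B<0$. Thus $\Theta=-\pi-2\pi n_2$ there, with an integer $n_2$.

If one of the intervals $(\beta-1,r_0)$, $(r_0,\beta+1)$ is empty, we set the corresponding integer to zero.

\emph{Step 5: $n_1=n_2=0$.} If a non-constant function in $H^\infty$ is analytic on an arc and has its maximal modulus there, its argument is strictly increasing along the arc. This applies to $\varepsilon=zk/\alpha$ on $(0,r_0)$ and to $u$ on $(r_0,L)$.

On $(0,\beta-1)$ the numbers $B$ and $-\varepsilon$ lie in the same open half-plane, upper or lower, or on the same real half-axis. Indeed, $\im B$ has the sign of $-\im u$, and for real $u$ the sign of $B$ is that of $\Sigma=(1-h)s_2$. Their arguments both start from $-\pi$, so they pass through the multiples of $\pi$ together. Hence $\Theta>-\pi$ on this interval, and $n_1\ge0$. Comparing $B$ with $-u$ on $(\beta+1,L)$ in the same way gives $\Theta<0$ there, and $n_2\ge0$. In particular,
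\[
\Theta\ge-\pi\ \text{ on }(0,r_0),\qquad \Theta\le0\ \text{ on }(r_0,L).
\]

Suppose that $n_1\ge1$ or $n_2\ge1$. Then for some $\Theta_0$ and $\epsilon>0$ we have $\Theta\ge\Theta_0+2\pi$ on $(r_0-\epsilon,r_0)$ and $\Theta\le\Theta_0$ on $(r_0,r_0+\epsilon)$. The Schwarz formula gives, as $s\downarrow0$,
\[
\log|B(r_0+is)|=\frac1\pi\int_{-\epsilon}^{\epsilon}\frac{x\,\Theta(r_0+x)}{x^2+s^2}\,dx+O(1)\le2\log s+O(1).
\]
But $\phi\in H^1$ implies $\phi=o((1-|z|)^{-1})$, so \eqref{Bb} gives $|B(r_0+is)|^{-1}=o(s^{-2})$. This contradiction proves that $n_1=n_2=0$.

\emph{Step 6: the equations.} The six zeros of $Z$ divide $\mathbb R$ into seven intervals. From right to left, $Z/|Z|$ takes on them the values $1,i,-1,-i,1,i,-1$. Steps 4 and 5 therefore give
\[
\im\frac{\log B}{Z}=\frac{\sigma}{|Z|}\quad\text{a.e. on }\mathbb R .
\]
The function $(\log B)/Z$ belongs locally to $H^1$, and it is $O(|r|^{-3}\log|r|)$ at infinity. Cauchy's theorem, applied to this function and to its product with $r$, gives \eqref{per}. The Schwarz formula gives \eqref{hB}.

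\emph{Step 7: unique solvability.} Fix $\beta$, regard $r_0$ and $L$ as free variables, and put
\[
K(r_0,L)=\sqrt L\int\frac{(r_0-x)\sigma(x)}{|Z(x)|}\,dx
=\int\frac{(r_0-x)\sigma(x)}{\sqrt{|xD(x)|}\,\sqrt{1-x/L}}\,dx ,
\]
the integrals being taken over the support of $\sigma$. The derivative $\partial K/\partial r_0=\sqrt L\int\sigma/|Z|\,dx$ is strictly decreasing in $r_0$. So \eqref{per} implies that $r_0$ is the only maximum point of $K(\cdot,L)$ and that the maximum is zero. The numerator $(r_0-x)\sigma(x)$ is non-negative for $x<0$ and non-positive for $x>0$. Hence $K$, and with it $\max_{r_0}K$, is strictly increasing in $L$. Thus \eqref{per} has at most one solution.

It remains to show that every $\beta\in(1,3)$ occurs for some $p,q$. Let
\[
\alpha(\beta)=\min\{\|k\|_\infty:(k,h)\in\mathcal H,\ \|h\|_\infty\le\beta\}.
\]
This function is convex. It is finite for all $\beta>1$, as the characteristics with $h=z+(z-z^j)/(j-1)$, $j\ge2$, show. It exceeds $1$ on $(1,3)$ and equals $1$ at $3$. So at each $\beta\in(1,3)$ it has a negative subgradient, and this $\beta$ minimizes the strictly convex function $p\alpha(\beta)^2+q\beta^2$ for suitable $p,q>0$. Steps 1--6 then provide a solution of \eqref{per} with $L(\beta)=4\alpha(\beta)$. The formula for $\DD$ follows. \qed

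\end{document}
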